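# Calibrated fuzzy approximation of hierarchical Bayesian posteriors at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a sharp form of the Extended Bayesian Approximation Theorem of Osoba, Mitaim, and Kosko. It gives the best posterior error of three Gaussian fuzzy systems with $m$ rules each after $n$ independent observations. The upper and lower bounds match up to logarithms for all $m$ and $n$, both in the uniform norm and in total variation. Suppose that an identifiable model has positive densities of smoothness $s\ge2$, data of dimension $p$, and a parameter of dimension $d$. Then a fixed accuracy for all data sets takes about $n^{(p+d)/s}$ rules. The same accuracy for data drawn from the model takes only $O(n^{d/(2s)})$ rules. This exponent is optimal and does not involve the data dimension. The proof adds a small set of calibration rules that removes the bias from the score of a coarse fuzzy likelihood. The lower bounds allow rule parameters of unlimited size and precision.

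**Keywords** Additive fuzzy system · Hierarchical Bayes · Approximate likelihood · Rate of approximation · Rule complexity

## 1 Rule counts for triply fuzzy Bayesian posteriors

We determine how many fuzzy rules it takes to approximate a hierarchical posterior probability density function (pdf). A likelihood $g(x|\theta)$, a prior $h(\theta|\tau)$, and a hyperprior $\pi(\tau)$ give a posterior $f$ for the sample $\mathbf x=(x_1,\dots,x_n)$. Three fuzzy systems $G$, $H$, and $\Pi$ give its approximator $F$:

$$f(\theta,\tau|\mathbf x)\propto \pi(\tau)h(\theta|\tau)\prod_{i=1}^n g(x_i|\theta),\qquad F(\theta,\tau|\mathbf x)\propto \Pi(\tau)H(\theta|\tau)\prod_{i=1}^n G(x_i|\theta). \tag{1}$$

The variables $x$, $\theta$, and $\tau$ have respective dimensions $p$, $d$, and $k$. Osoba et al. (2011) treated the case without a hyperprior. Their later hierarchical result is the theorem that we improve.

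**Theorem 1** *Extended Bayesian Approximation Theorem (Osoba et al. 2012). Let $n=1$ and let $x$ and $(\theta,\tau)$ range over compact sets. Let $g$, $h$, and $\pi$ be continuous and give positive evidence to every $x$. Then for each $\epsilon>0$ some additive fuzzy systems $G$, $H$, and $\Pi$ achieve $|F-f|<\epsilon$ everywhere.*

Theorem 1 gives no rule count. Nor does it say what happens as observations accumulate and the posterior narrows. Theorem 2 below answers both questions for smooth positive identifiable models. It shows that the best expected error with $m$ rules is

$$\delta(m,n)=m^{-s/(d+k)}+\min\{\sqrt n,\ m^{1/(p+d)}\}\,m^{-s/(p+d)}+\sqrt n\,m^{-s/d} \tag{2}$$

up to logarithms, so long as this quantity is less than 1. The first term comes from the prior. The second comes from random fluctuations in the likelihood error and stops growing at $n=m^{2/(p+d)}$. The third comes from bias. It alone keeps growing with $n$ and it does not involve $p$.

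Standard stability arguments need far more rules. Lipschitz bounds for posteriors (Stuart 2010; Sprungk 2020) use the error in the full log-likelihood. A uniform bound on that error has order $nm^{-s/(p+d)}$. The familiar Hellinger bound for product measures lowers the average posterior error to $\sqrt n\,m^{-s/(p+d)}$. The table compares the resulting rule counts at a fixed accuracy.

| Argument | Rules | Case $p=10$ and $d=s=2$ |
|---|---|---|
| Uniform likelihood error | $n^{(p+d)/s}$ | $n^6$ |
| Hellinger likelihood error | $n^{(p+d)/(2s)}$ | $n^3$ |
| Theorem 2 (optimal exponent) | $n^{d/(2s)}$ | $n^{1/2}$ |

The closest earlier work concerns the score $\nabla_\theta\log G$. Ogden (2017) proved that an approximate posterior converges in total variation under conditions that include a full-sample score error of $o_P(\sqrt n)$ and an information error of $o_P(n)$. Wakayama and Banerjee (2026) gave related conditions for hierarchical models. Jiang et al. (2025) limited error growth by subtracting from a learned score its mean under the model. We owe the idea of debiasing to this line of work. But a centered score need not be the gradient of any log-likelihood when $d\ge2$ and so need not define a posterior of the form (1). We debias the likelihood itself within the class of fuzzy systems. We also prove that no Gaussian fuzzy system does better by more than logarithmic factors. We know of no earlier bounds that establish the rate (2).

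## 2 Gaussian additive fuzzy systems

This section collects the facts that we need about what $m$ rules can and cannot do. All inputs lie in unit cubes. The positive constants $C$ and $c$ can change from line to line. They depend only on the dimensions and on the model constants $s$ and $B$ of Sect. 3 unless we say otherwise.

### 2.1 Gaussian rules and exponential sums

A Gaussian standard additive model (SAM) with $m$ rules (Kosko 1996) maps $z\in[0,1]^D$ to

$$\frac{\sum_{j=1}^m w_ja_j(z)c_j}{\sum_{j=1}^m w_ja_j(z)}\qquad\text{where}\qquad a_j(z)=\exp\Big\{-\sum_{i=1}^D\frac{(z_i-\mu_{ji})^2}{\sigma_{ji}^2}\Big\}. \tag{3}$$

The centroids $c_j$ are real. The weights $w_j>0$ absorb the then-part volumes. An *$m$-rule triple* consists of three Gaussian SAMs $G$, $H$, and $\Pi$ that have positive outputs and at most $m$ rules each.

**Lemma 1** *Let $E(z)=\sum_{\lambda\in\mathcal L}b_\lambda e^{\lambda\cdot z}$ for a finite set $\mathcal L$ that contains $0$. Then $E$ is a $C^1$ limit on the cube of Gaussian SAMs with $|\mathcal L|$ rules.*

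*Proof* Take $a_\lambda(z)=e^{-|z-\lambda/2|^2}$. Give rule $0$ the weight $1$ and the centroid $b_0$. Give each other rule the weight $\eta e^{|\lambda|^2/4}$ and the centroid $b_\lambda/\eta$. The output is $E(z)/(1+\eta\sum_{\lambda\ne0}e^{\lambda\cdot z})$. Let $\eta\downarrow0$. □

### 2.2 Polynomial approximation

We pass through polynomials as Mhaskar (1996) did for neural networks. The smooth substitution $y_i=(2e^{z_i}-e-1)/(e-1)$ maps $[0,1]^D$ onto $[-1,1]^D$. A *polynomial of degree $M$* will mean one of degree at most $M$ in each $y_i$. It is an exponential sum in $z$ with $(M+1)^D$ terms.

The space $C^s$ consists of the functions with continuous derivatives through order $\lfloor s\rfloor$. The top derivatives must be Hölder of order $s-\lfloor s\rfloor$ if $s$ is not an integer. The simultaneous Jackson theorem (Bagby et al. 2002) gives for $u\in C^s$ with $s\ge2$ and for $M\ge2$ a polynomial $u_M$ of degree $M$ with

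$$\|\partial^\alpha(u-u_M)\|_\infty\le C\|u\|_{C^s}M^{|\alpha|-s}\qquad\text{for }|\alpha|\le2. \tag{4}$$

Let $\Omega_\rho\subset\mathbb C^d$ be the product of $d$ open ellipses with foci $\pm1$ and semiaxis sum $\rho>1$. Two classical estimates of Bernstein (Trefethen 2013) apply one variable at a time. A polynomial of degree $N$ that is bounded by $1$ on $[-1,1]^d$ is bounded by $\rho^{dN}$ on $\Omega_\rho$. A holomorphic function that is bounded by $1$ on $\Omega_\rho$ has $\nu$th Chebyshev coefficient at most $2^d\rho^{-|\nu|}$ in modulus where $|\nu|=\nu_1+\dots+\nu_d$.

### 2.3 What $m$ rules can encode

A *test* is an inequality $U>tV$. Here $t>0$ is a constant and $U$ and $V$ are products of values of $G$, $H$, and $\Pi$ at given points. A list of $J$ tests maps each triple to a string in $\{\pm1\}^J$ with $+1$ for each true inequality. The list has *resolution $L$* if each product has at most $L$ factors and if the points for each system lie in four translates of the lattice of mesh $1/L$.

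The next lemma adapts the lattice argument of Bartlett and Williamson (1996). Maiorov and Meir (2000) obtained related lower bounds for sigmoid networks.

**Lemma 2** *For each $\kappa\ge1$ there is a constant $A\ge2$ with the following property. Let $m\ge2$ and assign an $m$-rule triple to each $\omega\in\{\pm1\}^J$. Take a random list of $J$ tests with resolution $L\le J^\kappa$ whose law does not depend on $\omega$. Suppose for every $\omega$ that the output on its triple differs from $\omega$ in at most $J/8$ places on average. Then $J\le Am\log m$.*

*Proof* Markov's inequality and averaging over $\omega$ give a fixed list that errs in at most $J/4$ places for at least half of the strings. A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ points by Hoeffding's inequality. So this list has at least $e^{J/8}/2$ distinct outputs.

Write the points of one lattice translate as $z_0+\nu/L$ with $\nu\in\{0,\dots,L\}^D$. On these points $w_ja_j=\alpha_j\prod_i\beta_{ji}^{\nu_i}\gamma_{ji}^{\nu_i^2}$ for numbers $\alpha_j,\beta_{ji},\gamma_{ji}$ that do not depend on $\nu$. Treat these numbers for all the translates and the centroids as $q\le Cm$ real variables. Clear the positive denominators in (3). Each test becomes a polynomial inequality of degree at most $CL^3$.

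Warren's theorem implies that $J$ polynomials of degree at most $\ell$ in $q$ variables have at most $(8e\ell J)^q$ sign patterns (Warren 1968; Goldberg and Jerrum 1995). So $J\le Cm\log(2JL)$ and the claim follows. □

Random observations do not lie on a lattice. The next lemma lets us round them no matter how narrow the if-part sets are.

**Lemma 3** *Let $G$ be a positive $m$-rule Gaussian SAM. Fix $\theta$, $\theta'$, and a real number $t$. Let $\ell(\mathbf x)$ be $t+\sum_i\log[G(x_i|\theta')/G(x_i|\theta)]$ clipped to $[-3n,3n]$. Let $X_1,\dots,X_n$ be independent with pdfs at most $2$. Let $\tilde{\mathbf X}$ round every coordinate of $\mathbf X$ down to a multiple of $1/L$. Then $E|\ell(\mathbf X)-\ell(\tilde{\mathbf X})|\le Cn^2m^2/L$.*

*Proof* Vary one coordinate of one observation and fix a level $l\in(-3n,3n)$. Clearing denominators shows that $\ell-l$ has the sign of a linear combination of at most $m^2$ univariate Gaussians. A nontrivial linear combination of $q$ Gaussians with distinct variances has at most $2(q-1)$ zeros (Kalai et al. 2010). A small change in the variances preserves any finite sequence of strict sign alternations. So $\ell-l$ changes sign at most $2m^2$ times.

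Integration over $l$ bounds the total variation of $\ell$ on the line by $12nm^2$. So rounding this coordinate costs at most $24nm^2/L$ in expectation. Round the $np$ coordinates in turn. □

## 3 Sharp triply fuzzy approximation with $n$ observations

Fix $p,d,k\ge1$ and $s\ge2$ and $B\ge1$. Let $x\in[0,1]^p$, $\theta\in[0,1]^d$, and $\tau\in[0,1]^k$. Call a model $(g,h,\pi)$ *regular* if each of its three pdfs is at least $1/B$, if each has $C^s$ norm at most $B$ in all its arguments, and if

$$\|g(\cdot|\theta)-g(\cdot|\theta')\|_2\ge|\theta-\theta'|/B\qquad\text{for all }\theta\text{ and }\theta'. \tag{5}$$

Condition (5) quantifies identifiability with nonsingular Fisher information.

The peak of $f$ grows with $n$. So we measure the uniform error against that peak. We also use total variation:

$$\Delta_\infty(\mathbf x)=\min\Big\{1,\ \frac{\|F-f\|_\infty}{\|f\|_\infty}\Big\},\qquad \Delta_1(\mathbf x)=\tfrac12\|F-f\|_1 .$$

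The norms are over $(\theta,\tau)$. The expectation $E_{\theta_0}$ refers to $n$ independent draws from $g(\cdot|\theta_0)$. The expectation $\bar E$ further averages $\theta_0$ over the prior. Let $\delta^*(m,n)$ be (2) with $\sqrt{n\log m}$ in place of $\sqrt n$ inside the minimum. Let

$$\delta_{\rm all}(m,n)=m^{-s/(d+k)}+n\,m^{-s/(p+d)}.$$

The proof of the main theorem is in the Appendix. It relies on the calibration results of Sect. 4.

**Theorem 2** *Sharp Bayesian Approximation Theorem. Let $m\ge2$ and let $\Delta$ denote either $\Delta_1$ or $\Delta_\infty$.*

*(a) Every regular model has a single $m$-rule triple such that for all $n\ge1$ and all $\theta_0$*

$$E_{\theta_0}\Delta_1\le C\delta(m,n),\qquad E_{\theta_0}\Delta_\infty\le C\delta^*(m,n),\qquad \sup_{\mathbf x}\Delta\le C\delta_{\rm all}(m,n). \tag{6}$$

*(b) Let $B$ exceed a constant that depends only on $p,d,k,s$. Then for each $n\ge1$ and for each of the two bounds*

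$$\bar E\Delta\ge c\min\{1,\delta(m\log m,n)\},\qquad \sup_{\mathbf x}\Delta\ge c\min\{1,\delta_{\rm all}(m\log m,n)\} \tag{7}$$

*there is a regular model for which every $m$-rule triple obeys that bound.*

The triples in (b) can depend on $n$. Their members need not be close to $g$, $h$, and $\pi$. The case $n=1$ has $1\le\|f\|_\infty\le C$. So it shows that the optimal rate in Theorem 1 for regular models is $m^{-s/(d+\max\{p,k\})}$ up to logarithms.

**Corollary 2.1** *Optimal rule counts. Let $B$ be as in (b) and fix a small enough $\epsilon>0$. The least $m$ that achieves $\sup_{\theta_0}E_{\theta_0}\Delta\le\epsilon$ for all regular models at sample size $n\ge2$ obeys*

$$c\,n^{d/(2s)}/\log n\ \le\ m\ \le\ C_\epsilon\, n^{d/(2s)}.$$

*The requirement $\sup_{\mathbf x}\Delta\le\epsilon$ gives the same bounds with exponent $(p+d)/s$.*

*Proof* The first two terms of $\delta$ and $\delta^*$ tend to zero as $m\to\infty$ uniformly in $n$. So does the first term of $\delta_{\rm all}$. Solve for $m$ in the last terms of (6) and (7). □

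## 4 Calibration of the fuzzy likelihood

### 4.1 Calibration rules

Write $\nabla$ for the gradient in $\theta$ and put $r(x,\theta)=\log[G(x|\theta)/g(x|\theta)]$. Call a positive $G$ with continuous gradient *$(M,N)$-calibrated* if for all $x$ and $\theta$

$$|r|\le CM^{-s},\quad |\nabla r|\le CM^{1-s},\quad \Big|\int g\,r\,dx\Big|\le CM^{-2s},\quad \Big|\int g\,\nabla r\,dx\Big|\le CN^{-s}. \tag{8}$$

The last integral is the bias of the approximate score. We want it to be far smaller than the pointwise error.

**Theorem 3** *Calibration Theorem. There is a constant $M_0$ such that for all integers $N\ge M\ge M_0$ every regular model has an $(M,N)$-calibrated Gaussian SAM with at most $C(M^{p+d}+N^d)$ rules.*

Zero bias is a differential equation in $\theta$. We replace it with $d+1$ equations that contain no derivative of the unknown. This borrows the device by which Nash (1956) solved the linearized isometric embedding equation. We then solve these equations on a complex domain of width about $(\log N)/N$. That width lets us truncate the solution at degree $O(N)$ with negligible error.

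*Proof* Apply the substitution of Sect. 2.2 to $\theta$ so that $\theta\in[-1,1]^d$. This changes only the constants in (5) and (8). Integrals over $x$ still use the original variable.

*Step 1: The equations.* Take the polynomials $g_K$, $g_M$, and $g_N$ from (4) for a constant $K\le M_0$ that we fix below. Put $\gamma=g_N+1-\int g_N\,dx$. Then $\int\gamma\,dx=1$. The function $\gamma$ and its $\theta$-derivatives obey (4) at degree $N$. Define the $(d+1)$-vectors

$$\psi_*=(g,\nabla g),\qquad\psi=(\gamma,\nabla\gamma),\qquad\phi=(g_K,\nabla g_K).$$

The functions $g_M$, $\psi$, and $\phi$ and their gradients are bounded independently of $K$, $M$, and $N$ because $s\ge2$. We seek $u\in\mathbb C^{d+1}$ such that

$$\Phi(\theta,u)=\int\psi\,\log\frac{g_M+u\cdot\phi}{\gamma}\,dx=0. \tag{9}$$

The matrix $\mathcal I(\theta)=\int\psi_*\psi_*^T/g\,dx$ is block diagonal. Its blocks are $1$ and the Fisher information. So (5) gives $\|\mathcal I(\theta)^{-1}\|\le C$.

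*Step 2: A holomorphic solution.* Put $\rho=N^{1/(2dN)}$. Each $\zeta\in\Omega_\rho$ lies within $C(\log N)/N$ of a point $\theta\in[-1,1]^d$. Bernstein's first estimate bounds the gradients of $g_M$, $\psi$, and $\phi$ by $C\rho^{dN}=CN^{1/2}$ on the convex set $\Omega_\rho$. So the values of these functions at $\zeta$ differ from the respective values of $g$, $\psi_*$, and $\psi_*$ at $\theta$ by at most

$$\eta=C(K^{1-s}+N^{-1/2}\log N).$$

Choose a small constant $\kappa_0$. Then choose $K$ and $M_0$ so large that $\eta$ is much smaller than $\kappa_0$. For $|u|\le\kappa_0$ the quotient in (9) at $\zeta$ lies within $1/2$ of $1$. So $\Phi$ is holomorphic there. We also have $\partial_u\Phi=\int\psi\phi^T/(g_M+u\cdot\phi)\,dx$ and hence

$$\|\mathrm{Id}-\mathcal I(\theta)^{-1}\partial_u\Phi(\zeta,u)\|\le C(\eta+\kappa_0)\le\tfrac12,\qquad |\mathcal I(\theta)^{-1}\Phi(\zeta,0)|\le C\eta\le\kappa_0/4 .$$

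Thus $u\mapsto u-\mathcal I(\theta)^{-1}\Phi(\zeta,u)$ is a contraction of the ball $|u|\le\kappa_0$. Its unique fixed point obeys $|u(\zeta)|\le2|\mathcal I(\theta)^{-1}\Phi(\zeta,0)|\le\kappa_0/2$. Uniqueness and the implicit function theorem make $u$ holomorphic on $\Omega_\rho$. It is real on the real cube because the iteration from $0$ stays real there.

*Step 3: The four bounds.* Let $\theta$ lie in the real cube. Then (4) gives $|\Phi(\theta,0)|\le CM^{-s}$ and so $|u(\theta)|\le CM^{-s}$. The logarithm in (9) is therefore $O(M^{-s})$ at this $u$. Its gradient with $u$ held fixed is $O(M^{1-s})$. Implicit differentiation gives $|\nabla u|\le CM^{1-s}$. So $G_*=g_M+u(\theta)\cdot\phi$ obeys the first two bounds in (8).

Equation (9) states that

$$\int\gamma\log(G_*/\gamma)\,dx=0\qquad\text{and}\qquad\int\nabla\gamma\,\log(G_*/\gamma)\,dx=0 .$$

Differentiate the first identity and subtract the second. This gives $\int\gamma\nabla\log G_*\,dx=\int\nabla\gamma\,dx=0$. Since $\int\nabla g\,dx=0$ we get

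$$\int g\,\nabla\log(G_*/g)\,dx=\int(g-\gamma)\nabla\log G_*\,dx=O(N^{-s}).$$

The first identity also gives

$$\int g\log\frac{G_*}{g}\,dx=\int(g-\gamma)\log\frac{G_*}{\gamma}\,dx-\int g\log\frac g\gamma\,dx=O(M^{-2s})$$

because the last integral lies between $0$ and $\int(g-\gamma)^2/\gamma\,dx$. So $G_*$ obeys all of (8).

*Step 4: Finitely many rules.* Let $\tilde u$ keep the Chebyshev terms of $u$ with $|\nu|\le tN$. The $j$th Chebyshev polynomial has slope at most $j^2$ on $[-1,1]$. So Bernstein's second estimate gives

$$\|u-\tilde u\|_{C^1}\le C\sum_{|\nu|>tN}|\nu|^2\rho^{-|\nu|}\le C\rho^{-tN/2}(\log\rho)^{-d-2}\le CN^{d+2-t/(4d)}.$$

This is $O(N^{-2s})$ for $t=4d(d+2+2s)$. The function $g_M+\tilde u\cdot\phi$ is an exponential sum in the original variables with at most $(M+1)^{p+d}+(K+1)^p(tN+K+1)^d$ terms. Lemma 1 gives a SAM $G$ with that many rules and with $\|G-G_*\|_{C^1}\le CN^{-2s}$. A change of this size preserves (8). It preserves positivity if $M_0$ is large. □

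### 4.2 Posteriors from calibrated likelihoods

The next theorem is a finite-sample relative of the result of Ogden (2017). It uses no second derivative of $G$ and no fuzzy structure.

**Theorem 4** *Stability under calibration. Suppose that $g$, $h$, and $\pi$ lie between $1/B$ and $B$. Suppose that each $g(x|\cdot)$ has $C^2$ norm at most $B$ and that (5) holds. Let $G$ be $(M,N)$-calibrated with $N\ge M\ge2$ and let $|\log[H\Pi/(h\pi)]|\le\alpha$. Put*

$$\delta_0=\alpha+\min\{\sqrt n,M\}M^{-s}+\sqrt nN^{-s},\qquad \delta_1=\alpha+\min\{\sqrt{n\log M},M\}M^{-s}+\sqrt nN^{-s}.$$

*Then $E_{\theta_0}\Delta_1\le C\delta_0$ and $E_{\theta_0}\Delta_\infty\le C\delta_1$ for all $n$ and $\theta_0$.*

*Proof* We can assume that $\delta_0\le1$. Then $\delta_0\le C\delta_1$ and $\delta_1^2\le C\delta_0$. Write $E=E_{\theta_0}$ and $\|\cdot\|_{(q)}=(E|\cdot|^q)^{1/q}$ and $v=\sqrt n(\theta-\theta_0)$.

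We use two standard inequalities. Hoeffding's inequality gives $\|Z\|_{(q)}\le Cb\sqrt{qn}$ for a sum $Z$ of $n$ independent centered terms bounded by $b$. Morrey's inequality bounds $\sup|Z|^q$ on a $d$-dimensional cube of side at least $1$ by $C_q$ times the integral of $|Z|^q+|\operatorname{grad}Z|^q$ when $q>d$.

*Step 1: The exact posterior.* Put

$$\Lambda(\theta)=\sum_i\log\frac{g(X_i|\theta)}{g(X_i|\theta_0)},\qquad Y=1+n^{-1/2}\sup_\theta|\nabla\Lambda-E\nabla\Lambda|.$$

The two inequalities give $\|Y\|_{(q)}\le C_q$ for all $q$. The Kullback–Leibler divergence dominates the squared Hellinger distance. So (5) gives $E\Lambda\le-4c_0|v|^2$ for a constant $c_0>0$. We also have $|E\nabla\Lambda|\le C\sqrt n|v|$ because the score has mean zero at $\theta_0$. Thus

$$\Lambda\le Y|v|-4c_0|v|^2\qquad\text{and}\qquad|\nabla_v\Lambda|\le Y+C|v|. \tag{10}$$

A maximizer of $\Lambda$ has $|v|\le Y/(4c_0)$ since $\Lambda(\theta_0)=0$. So $\Lambda\ge\max\Lambda-C$ at the points of the cube within distance $1/(Y\sqrt n)$ of that maximizer. These points have volume at least $c(Y\sqrt n)^{-d}$. The bounds on the prior now give

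$$\|f\|_\infty\le Cn^{d/2}Y^d,\qquad f\le C\|f\|_\infty e^{\Lambda},\qquad \|f\|_\infty\le Ce^{CY^2}f(\theta_0,\tau|\mathbf X)\ \text{ for all }\tau. \tag{11}$$

*Step 2: The accumulated error.* We have $F=fe^W/\int fe^W$ where

$$W=\log\frac{H\Pi}{h\pi}+\sum_i[r(X_i,\theta)-r(X_i,\theta_0)].$$

Put $\mu(\theta)=\int g(x|\theta_0)r(x,\theta)\,dx$. Replacing $g(x|\theta_0)$ with $g(x|\theta)$ and using (8) gives

$$|\nabla\mu|\le C(N^{-s}+|\theta-\theta_0|M^{1-s}),\qquad|\mu|\le C(M^{-2s}+|\theta-\theta_0|M^{-s}).$$

Bound $n|\mu(\theta)-\mu(\theta_0)|$ with the first estimate if $n\ge M^2$ and with the second otherwise. Both cases give $|EW|\le C\delta_0(1+|v|^2)$.

The centered part $Z=W-EW$ does not depend on $\tau$. It obeys

$$\|Z\|_{(q)}\le C\sqrt q\,\min\{\sqrt nM^{-s},|v|M^{1-s}\},\qquad\|\nabla_vZ\|_{(q)}\le C\sqrt q\,M^{1-s}. \tag{12}$$

So $\bar Z=Z/(1+|v|^2)$ and its $v$-gradient have $(q)$-norms at most $C_qM^{1-s}/(1+|v|)$. Morrey's inequality in $v$ with $q=d+4$ gives $\|\sup|\bar Z|\|_{(4)}\le CM^{1-s}$.

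Suppose that $n<M^2$. Then $\bar Z$ is $CM^2$-Lipschitz on a $v$-cube of side at most $M$. A grid of mesh $M^{-s-2}$ has at most $M^C$ points. Sum the $q$th moments from (12) over this grid with $q=4+\log M$. This gives $\|\sup|\bar Z|\|_{(4)}\le C\sqrt{n\log M}\,M^{-s}$.

Put $S=\sup|W|/(1+|v|^2)$. We have shown for all $n$ that

$$\|W(\theta,\tau)\|_{(2)}\le C\delta_0(1+|v|^2)\qquad\text{and}\qquad\|S\|_{(4)}\le C\delta_1. \tag{13}$$

*Step 3: The comparison.* Let $\mathcal E$ be the event $SY^2\le c_0$. Its complement has probability at most $CE[S^2Y^4]\le C\delta_1^2\le C\delta_0$. On $\mathcal E$ we have $|W|\le C$ if $|v|\le Y/(2c_0)$. For larger $|v|$ the bound (10) gives $\Lambda+|W|\le c_0-c_0|v|^2$. So on $\mathcal E$

$$fe^{|W|}\le C\|f\|_\infty e^{-c_0|v|^2/Y^2}\le C\|f\|_\infty Y^{d+3}(1+|v|)^{-d-3}. \tag{14}$$

Put $I=\int f|e^W-1|\,d\theta\,d\tau$. Then $\Delta_1\le I$. The inequality $|e^W-1|\le|W|e^{|W|}$ combines with (11) and (14) to give

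$$I\le CY^{2d+3}\int(1+|v|)^{-d-3}|W|\,dv\,d\tau\qquad\text{on }\mathcal E.$$

The Cauchy–Schwarz inequality and (13) bound the mean of the right side by $C\delta_0$. So $E\Delta_1\le C\delta_0$.

On $\mathcal E$ we also have $I\le CY^{2d+3}S$ and $f|e^W-1|\le C\|f\|_\infty Y^{d+3}S$. If $I\le1/2$ then $|F-f|\le2f(|e^W-1|+I)$. Hence $\Delta_\infty\le CY^{2d+3}S$ in this case. The same bound holds in all other cases because $\Delta_\infty\le1$ and $Y^{2d+3}S\ge c$ there. Take expectations. □

The rule exponent $d/(2s)$ needs smoothness only of the likelihood and only in $\theta$. The continuity in Theorem 1 suffices elsewhere.

**Corollary 4.1** *Continuous priors and continuous dependence on the data. Let $g$, $h$, and $\pi$ be positive and continuous and let (5) hold. Let $g$ have jointly continuous $\theta$-derivatives through order two. Let the functions $g(x|\cdot)$ be bounded in $C^s$. Then for each $\epsilon>0$ and each $n$ some triple with at most $m_\epsilon+C(\sqrt n/\epsilon)^{d/s}$ rules has both expected errors at most $\epsilon$ for all $\theta_0$. Here $C$ depends only on the model and $m_\epsilon$ does not depend on $n$.*

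*Proof* The proof of Theorem 3 uses no $x$-derivatives. It uses degrees in $x$ only to count rules. So construct $g_M$ as follows. Take a Bernstein polynomial of $g$ in the substituted $x$-variables. Then apply (4) in $\theta$ to each of its coefficients. The Bernstein basis functions are nonnegative and sum to one. So a high enough degree in $x$ gives (4) for all $\theta$-derivatives through order two. Construct $g_K$ and $g_N$ in the same way.

The rule count in Theorem 3 becomes $C_M+CN^d$. Choose $M$ so that $M^{1-s}\le c\epsilon$ and put $N=M+\lceil(C\sqrt n/\epsilon)^{1/s}\rceil$. The Weierstrass theorem and Lemma 1 give $H$ and $\Pi$ with $\alpha\le c\epsilon$. Apply Theorem 4. □

All our upper bounds also hold for neural networks with $m$ logistic hidden units. The limit $e^t/(1+e^{t-\lambda\cdot z})\to e^{\lambda\cdot z}$ as $t\to\infty$ holds in $C^1$ and replaces Lemma 1.

## 5 Conclusion

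We have found up to logarithms the best accuracy of Gaussian triply fuzzy inference for regular models at every rule count and sample size. A coarse rule base fixes the shape of the likelihood to the desired accuracy. Only the calibration rules must grow with the sample. Their growth exponent depends on the parameter dimension and not on the data dimension.

The rates require smoothness, positivity, and identifiability assumptions that the qualitative Theorem 1 does not. The end of the Appendix shows that the gain in the exponent fails without (5). We have not closed the logarithmic gap between (6) and (7). Our construction also uses large centroids of both signs. An open problem is whether Gaussian rules with bounded positive centroids achieve the same rates.

## Appendix: Proof of Theorem 2

This appendix proves first the upper bounds (6) and then the lower bounds (7).

*Proof of (a)* The claim is trivial for bounded $m$ because both errors are at most $1$. For large $m$ apply Theorem 3 with $M=\lfloor cm^{1/(p+d)}\rfloor$ and $N=\lfloor cm^{1/d}\rfloor$. Lemma 1 and (4) give positive $m$-rule systems $H$ and $\Pi$ with $\alpha\le Cm^{-s/(d+k)}$. Theorem 4 gives the two expected errors. Every sample obeys $|\log(F/f)|\le2(\alpha+n\|r\|_\infty)\le C\delta_{\rm all}(m,n)$. This gives the last bound. □

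*Proof of (b)* Suppose that every regular model has an $m$-rule triple with $\bar E\Delta\le\epsilon$. Put $\bar m=m\log m$. We show that $\epsilon\ge c\min\{1,t\}$ for each term $t$ of $\delta(\bar m,n)$. Each step hides a string $\omega$ in a model and shows that an accurate triple would reveal it. Lemma 2 forbids this for long strings.

Write $V\prec t$ if for each $\eta>0$ there is a constant $K_\eta$ such that $P(|V|>K_\eta t)\le\eta$ whenever $K_\eta\epsilon\le1$. This constant must not depend on $m$, $n$, or the particular model. Put $R=\log(F/f)$.

*Step 1: The error at a random point.* Let $(\theta,\tau)$ have a pdf bounded by $C$. Given $(\theta,\tau)$ and any auxiliary variables let $\mathbf X$ be $n$ independent draws from a pdf $g'$ with $\|g'-g(\cdot|\theta)\|_2\le C/\sqrt n$. We claim that

$$R(\theta,\tau|\mathbf X)\prec\epsilon. \tag{15}$$

First let $(\theta,\tau,\mathbf X)$ have the joint law of the model. If $\Delta=\Delta_1$ then $E|F/f-1|=2\bar E\Delta_1\le2\epsilon$ and Markov's inequality applies. If $\Delta=\Delta_\infty$ then (11) gives $|F/f-1|\le Ce^{CY^2}\Delta_\infty$ whenever $\Delta_\infty<1$. The moments of $Y$ are bounded and so (15) again holds.

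The model prior is bounded below. So we can replace it with any bounded pdf. The likelihood ratio of the $n$ draws from $g'$ to $n$ draws from $g(\cdot|\theta)$ has second moment at most $(1+C/n)^n\le e^C$. So this change of measure raises a conditional probability $\eta$ to at most $C\sqrt\eta$. Jensen's inequality completes the proof of (15).

*Step 2: The hidden strings.* Fix nonzero smooth functions $T_1(x),\dots,T_d(x)$ with zero integrals and $|T_i|\le1/4$. Give them disjoint supports in the region where the first coordinate of $x$ is less than $1/4$. The base model is

$$g_0(x|\theta)=1+\sum_i\theta_iT_i(x),\qquad h=\pi=1.$$

It and its perturbations in Steps 3 through 6 are regular if $B$ is large.

For $D\ge2$ fix a smooth $\chi$ with support in $(0,1)^D$. Let $\chi$ integrate to zero in its first coordinate and equal its last coordinate on $[1/4,3/4]^D$. Let $L$ be the least even integer with $J=L^D/2>A\bar m$ where $A$ comes from Lemma 2 with $\kappa=1$. So $L$ has order $\bar m^{1/D}$. Let $j/L$ range over the lower corners of the $J$ lattice cells in the half cube where the first coordinate is at least $1/2$. Put

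$$\Psi_\omega(z)=a\sum_j\omega_j\chi(Lz-j)\qquad\text{with }0<a\le c_1L^{-s}.$$

A small $c_1$ makes the $C^s$ norm of $\Psi_\omega$ at most $1/4$.

Draw one $\xi$ uniformly from $[1/4,1/2]^D$ and put $z_j=(j+\xi)/L$. Let $z_j'$ add $b\le1/(4L)$ to the last coordinate of $z_j$. Then

$$\omega_j\log\frac{1+\Psi_\omega(z_j')}{1+\Psi_\omega(z_j)}\ge\frac{aLb}2. \tag{16}$$

We take $j$ uniform whenever we compute an average error rate. Then $z_j$ and $z'_j$ have bounded pdfs.

*Step 3: The prior term.* Let $z=(\theta,\tau)$ and take $g=g_0$ and $h=1+\Psi_\omega$ and $\pi=1$. Take $a=c_1L^{-s}$ and $b=1/(4L)$. Test $j$ asks whether $H\Pi$ is larger at $z_j'$ than at $z_j$.

The two points share the same $\theta$ and so the likelihoods cancel in $R(z_j'|\mathbf X)-R(z_j|\mathbf X)$. Thus (15) shows that $\log[(H\Pi)(z_j')/(H\Pi)(z_j)]$ differs from the logarithm in (16) by a term $\prec\epsilon$. The tests would err with probability at most $1/8$ if $\epsilon\le ca$ for a small $c$. This contradicts Lemma 2. So

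$$\epsilon\ge c\,\bar m^{-s/(d+k)}. \tag{17}$$

*Step 4: The fluctuation term.* Let $z=(x,\theta)$ and take $g=g_0+\Psi_\omega$ and $h=\pi=1$. Take $a=c_1L^{-s}$ and $b=\min\{1/(4L),n^{-1/2}\}$. Write $z_j=(x,\theta)$ and $z_j'=(x,\theta')$. Draw one further point $x^\circ$ uniformly from the slab with first coordinate in $(1/4,1/2)$. The likelihood equals $1$ on this slab. Test $j$ asks whether

$$G(x|\theta')G(x^\circ|\theta)>G(x|\theta)G(x^\circ|\theta'). \tag{18}$$

These tests use four lattice translates. Put $\Gamma(\cdot)=r(\cdot,\theta')-r(\cdot,\theta)$. The log-ratio of the two sides of (18) is the logarithm in (16) plus $\Gamma(x)-\Gamma(x^\circ)$.

Draw a uniform $\tau$ and two independent samples $\mathbf X$ and $\mathbf X'$ from $g(\cdot|\theta)$. Put $U_i=\Gamma(X_i)-\Gamma(X_i')$. Apply (15) at $\theta$ and at $\theta'$ for both samples. The priors and the normalizing constants cancel in the alternating sum. So $\sum_iU_i\prec\epsilon$.

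Given $\theta$ the $U_i$ are independent and symmetric with a common real characteristic function $\varphi$. Suppose that $P(|\sum_iU_i|>t\mid\theta)\le\eta\le1/6$ and put $y_0=\sqrt\eta/t$. Then $1-\varphi(y)^n\le3\eta$ for $|y|\le y_0$. So $\varphi$ is positive there by continuity and $1-\varphi\le6\eta/n$. Average over $y\in[0,y_0]$ and use $1-(\sin y)/y\ge\min\{1,y^2\}/7$. This gives $E[\min\{1,y_0^2U_1^2\}\mid\theta]\le42\eta/n$. Hence

$$P\big(|U_1|>t/\sqrt{\eta n}\ \big|\ \theta\big)\le42\eta .$$

An unconditional probability of at most $\eta^2$ makes the supposition true outside a $\theta$-set of probability at most $\eta$. So $U_1\prec\epsilon/\sqrt n$.

The pair $(x,x^\circ)$ is independent of $\theta$ and has a bounded pdf. The conditional pdf of $(X_1,X_1')$ is at least $1/4$. So $\Gamma(x)-\Gamma(x^\circ)\prec\epsilon/\sqrt n$. Lemma 2 and (16) now force

$$\epsilon\ge c\sqrt n\,aLb\ge c\min\{\sqrt n,\bar m^{1/(p+d)}\}\,\bar m^{-s/(p+d)}. \tag{19}$$

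*Step 5: The bias term.* The third term of $\delta(\bar m,n)$ is at most a constant times the second if $n$ is bounded or if $\sqrt n<\bar m^{1/d}$. So assume that $n$ is large and that $\sqrt n\ge\bar m^{1/d}$.

Fix a large integer $\kappa$ and take its constant $A$ from Lemma 2. Let $N$ be the least integer with $N^d>A\bar m$ and $N^s\ge\sqrt n$. Put

$$J=N^d,\qquad L=N^\kappa,\qquad a=c_1N^{-s},\qquad b=\min\{1/(4N),n^{-1/2}\}.$$

Let $\chi_0$ be smooth with support in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Take $h=\pi=1$ and

$$g(x|\theta)=g_0(x|\theta)+aT_1(x)\sum_{j\in\{0,\dots,N-1\}^d}\omega_j\chi_0(N\theta-j).$$

This shifts the first parameter of $g_0$ by a function whose gradient is at most $1/2$ for small $c_1$. So (5) still holds.

Draw one $\xi$ uniformly from $[1/4,1/2]^d$ and one uniform $\tau$. For test $j$ put $\theta=(j+\xi)/N$ and let $\theta'$ add $b$ to the first coordinate of $\theta$. Draw a sample $\mathbf X$ from $g_0(\cdot|\theta)$ and round it to $\tilde{\mathbf X}$ as in Lemma 3. Define

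$$\lambda(t)=\sum_i\log\frac{g_0(X_i|\theta')+tT_1(X_i)}{g_0(X_i|\theta)+tT_1(X_i)}\qquad\text{for }|t|\le a.$$

None of these objects depends on $\omega$. Test $j$ asks whether

$$e^{\lambda(0)}H(\theta|\tau)\prod_iG(\tilde X_i|\theta)>H(\theta'|\tau)\prod_iG(\tilde X_i|\theta'). \tag{20}$$

This list has resolution $L$ for large $\kappa$ because $n\le N^{2s}$.

The exact posterior log-ratio of $(\theta',\tau)$ to $(\theta,\tau)$ is $\lambda(\omega_ja)$. We have $|\lambda|\le n$ and $\lambda'(t)\le-(b/2)\sum_iT_1(X_i)^2$. So Chebyshev's inequality gives a constant $c_2>0$ such that

$$\omega_j[\lambda(0)-\lambda(\omega_ja)]\ge c_2nab \tag{21}$$

with probability at least $0.99$. We can take $c_2\le1$ and we note that $nab\le1$.

Step 1 applies at both $\theta$ and $\theta'$ because $a$ and $b$ are at most $n^{-1/2}$. So the fuzzy posterior log-ratio at $\mathbf X$ differs from $\lambda(\omega_ja)$ by a term $\prec\epsilon$. If $\epsilon\le c\,nab$ for a small $c$ then this difference is at most $c_2nab/3$ with probability at least $0.99$. Clipping to $[-3n,3n]$ then has no effect on the log-ratio.

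Lemma 3 shows that rounding changes the clipped log-ratio by more than $c_2nab/3$ with probability at most

$$\frac{Cnm^2}{Lab}\le CN^{4s+2d-\kappa}.$$

Here we used $m\le N^d$ and $b\ge N^{-s}/4$. The constant does not depend on $A$ and we have $N\ge2$. So our initial choice of $\kappa$ can make this probability at most $0.01$.

Clipping does not alter a comparison with $\lambda(0)$. So (21) implies that test (20) returns $\omega_j$ with probability at least $0.97$. This contradicts Lemma 2. Hence $\epsilon\ge c\,nab$. We have $N\le C\sqrt n$ and so $b\ge c/\sqrt n$. Thus

$$\epsilon\ge c\sqrt nN^{-s}\ge c\min\{1,\sqrt n\,\bar m^{-s/d}\}. \tag{22}$$

The bounds (17), (19), and (22) prove the first claim in (7).

*Step 6: All data sets.* Suppose now that every regular model has an $m$-rule triple with $\sup_{\mathbf x}\Delta\le\epsilon<1$. Then (17) still holds. Use the models and tests of Step 4 with $a=c_1\min\{L^{-s},1/n\}$ and $b=1/(4L)$.

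A sample that repeats $x$ or repeats $x^\circ$ all $n$ times has $c\le f\le C$. So $\int|F/f-1|\,d\theta\,d\tau\le C\epsilon$ for either sample and either error measure. The points $(\theta,\tau)$ and $(\theta',\tau)$ have bounded pdfs and are independent of $(x,x^\circ)$. So Markov's inequality gives $R\prec\epsilon$ at both points for both samples. The alternating sum gives $n[\Gamma(x)-\Gamma(x^\circ)]\prec\epsilon$. Lemma 2 and (16) force

$$\epsilon\ge c\,na\ge c\min\{1,n\,\bar m^{-s/(p+d)}\}.$$

This proves the second claim in (7). □

The same proof shows why we need (5). Step 1 does not use (5) when $\Delta=\Delta_1$. Repeat Step 4 with $g_0=1$ and $a=c_1\min\{L^{-s},n^{-1/2}\}$ and $b=1/(4L)$. Any two of the pdfs $g(\cdot|\theta)$ then lie within $C/\sqrt n$ of each other and so (15) applies. This gives $\epsilon\ge c\min\{1,\sqrt n\,\bar m^{-s/(p+d)}\}$. So no triple beats the Hellinger exponent $(p+d)/(2s)$ in total variation over the class without (5).
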